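# Mastery Tests Without Luck of the Draw: A Square-Root Law for Item Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exposure control makes item selection random, so the same examinee may pass under one draw and fail under another. We study *witnessed* tests, which exclude this: whenever one examinee obtains a better result than another, some item given to both was answered correctly by the first and missed by the second. Responses are binary and locally independent. For pools of parallel items and fixed error probabilities, we prove that witnessed tests with at most $N$ items and exposure rate $\pi$ can be asymptotically as powerful as the best $N$-item test if and only if $\pi\sqrt N\to\infty$. For long Rasch tests with parallel items and small $\pi$, the information that a witnessed score must lose is of exact order $\pi^{-2}$. Finally, for sufficiently large pools with finitely many item classes and $\pi^2|\log\alpha|\to\infty$, we construct a witnessed adaptive mastery test with asymptotically minimal expected length at every ability outside the indifference region. With one ability dimension, it is also optimal among all tests meeting the same exposure and content constraints.

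## 1. Introduction

Computerized tests used for licensure and certification should be short, should not show any item to too many examinees, and should produce decisions that can be defended to those who fail. Sequential analysis serves the first aim and randomized item selection the second. This article determines when both are compatible with a strong form of the third.

A computerized mastery test (CMT) decides between $H_0:\theta\ge\theta_+$ and $H_1:\theta\le\theta_-$, where $\theta$ is the examinee's ability. Bartroff, Finkelman, and Lai (2008) brought the modified Haybittle–Peto test of Lai and Shih (2004) to this problem. They studied its efficiency for a given selection rule, in a pool made up of finitely many classes of parallel items. To keep exposure rates below $\pi$ in a test of at most $N$ items, they drew $N$ items at random from $N/\pi$ highly informative ones. The standard methods of Sympson and Hetter (1985) and Stocking and Lewis (1998) are also randomized.

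Randomization has a consequence that error probabilities do not show. Fix the answers that a borderline examinee would give to all items in the pool, and draw two long forms with $\pi=.25$. The two verdicts disagree about 42% of the time (Section 3.1). An examinee can also fail while another passes, although the first would have answered correctly every item that the second would have.

Neither can happen on a single fixed form with number-correct scoring. There, anyone who fails can be shown, for each examinee who passed, an item that they missed and the other got right. We call a test *witnessed* if it gives this guarantee across all its random draws. Related concerns appear in Lord's (1980) equity requirement, in the scoring paradoxes of Hooker, Finkelman, and Schwartzman (2009), and in the incentive analysis of Deb and Stewart (2018).

The closest mathematical work concerns Boolean functions, where the exposure rate is called revealment. Benjamini, Schramm, and Wilson (2005) constructed monotone functions of small revealment, without regard to their efficiency as statistical tests. Inequalities of O'Donnell, Saks, Schramm, and Servedio (2005) and O'Donnell and Servedio (2007) imply that a witnessed test with at most $N$ items has $\pi\ge N^{-1/2}$ at an ability where half the examinees pass. These results leave open how much statistical efficiency must be given up, even at $\pi=.25$.

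We show that, for parallel items, no first-order efficiency need be given up precisely when $\pi\sqrt N\to\infty$. The construction reproduces the operating characteristic of a given monotone sequential test exactly, using $O(\pi^{-2})$ additional items when success probabilities are bounded away from 0 and 1. We then let the test choose among item classes, as in Chernoff (1959) and Bassamboo, Deep, Juneja, and Zeevi (2020), while also meeting exposure, content, and witness constraints.

Section 2 presents the construction, the matching lower bounds, and the application to adaptive CMT. Section 3 compares the construction with randomly drawn forms, and Section 4 concludes. The proofs of the theorems are in the Appendix.

## 2. Witnessed Tests and Their Applications to CMT

### 2.1 Exact Reproduction of a Sequential Test at Low Exposure

Let $J$ be a finite item pool. An examinee has potential responses $u=(u_j)_{j\in J}\in\{0,1\}^J$, which are independent with $P_\theta\{u_j=1\}=p_j(\theta)\in(0,1)$. Items with the same function $p_j$ are *parallel*.

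A test uses a random draw $\omega$, independent of $u$, together with past responses to select unused items. It stops after $T$ items and reports a real outcome. For a mastery test the outcome is 1 (pass) or 0 (fail). The exposure rate at $\theta$ is

$$\pi(\theta)=\max_{j\in J}\pi_j(\theta),\qquad \pi_j(\theta)=P_\theta\{\text{item } j \text{ is administered}\}.$$

A *record* consists of the items, responses, and outcome produced by some pair $(\omega,u)$. The test is **witnessed** if, whenever one record has a larger outcome than another, some item is answered correctly in the first and incorrectly in the second.

*Lemma 1.* A test is witnessed if and only if its outcome equals $F(u)$ for a coordinatewise nondecreasing function $F$ that does not depend on $\omega$.

*Proof.* If $u\le u'$, no item is right in the record of $(\omega,u)$ and wrong in that of $(\omega',u')$. For a witnessed test, the first outcome is therefore at most the second. Taking $u=u'$ shows that $\omega$ is irrelevant.

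Conversely, suppose two records have no such item. Complete the responses of the first with zeros and those of the second with ones. The resulting vectors satisfy $u\le u'$ and reproduce the records, so the outcomes satisfy $F(u)\le F(u')$. ∎

We next describe the tests to be reproduced. There are $K$ *strands*, and strand $k$ is a fixed sequence of $N_k$ items, which need not be parallel to one another. Let $S_k(n)$ be the number correct among its first $n$ items, and fix $m\le\min_kN_k$.

A *base test* first reads the totals $S_1(m),\dots,S_K(m)$. It then repeatedly extends one strand by one item, or stops. Its choices and its outcome are deterministic functions of the totals read so far. It is *increasing* if its outcome is nondecreasing in the array $(S_k(n):k\le K,\ m\le n\le N_k)$.

The fixed-length number-correct score is an increasing base test. So is the modified Haybittle–Peto test for parallel items, provided its minimum length is at least $m$, since it passes or fails an examinee when $S_1(n)$ first crosses an upper or lower boundary.

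*Theorem 1.* Take an increasing base test and a positive integer $W$ with $m\ge4W$. Suppose the pool contains $4W$ parallel versions of each of the first $m$ items of every strand, and $W$ versions of each later item. Then there is a witnessed test, the *ladder version* of the base test, with the following properties.

(i) For every $\theta$, the two tests can be coupled so that their outcomes are equal. If the base test uses $n_k$ items of strand $k$, the ladder version uses between $n_k$ and $n_k+8m$.

(ii) At every $\theta$ for which all items satisfy $p_j(\theta)[1-p_j(\theta)]\ge v>0$,

$$\pi(\theta)\le\frac1W\left(1+\frac{64W^2}{vm}\right).\tag{1}$$

When $W^2\ll m\ll N_k$, the ladder version has exposure at most $(1+o(1))/W$ and needs $(1+o(1))WN_k$ items for strand $k$. These are the exposure and pool size obtained by choosing one of $W$ parallel forms at random. Its error probabilities are exactly those of the base test, so no thresholds need recalibration.

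The construction lets the number correct so far determine which version of the next item is used, as in the branching tests of Lord (1970). This is monotone, because two examinees' paths cannot cross without meeting at a common item. However, it would show the first item to everyone. The main step is to *deduce* the total after $m$ steps of this path without having to follow the path from its start.

### 2.2 The Square-Root Law

If a witnessed mastery test passes an examinee of ability $\theta$ with probability $P$, then

$$\pi(\theta)^2\,E_\theta T\ge4P(1-P).\tag{2}$$

This is essentially the known bound cited in Section 1, and it is rederived in the Appendix. It does not exclude fully efficient tests with $\pi=C/\sqrt N$ for a large constant $C$. The next theorem does.

Suppose all items are parallel, and index ability by their success probability $p$. Fix $p_+\in(0,1)$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution, and put

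$$p_N=p_+-(z_\alpha+z_\beta)\sqrt{p_+(1-p_+)/N}.$$

This is the large-sample form of the *implied alternative*: the most powerful level-$\alpha$ test with $N$ items has type II error probability tending to $\beta$ at $p_N$.

*Theorem 2.* For pools of parallel items of any size, and any sequence $\pi_N\in(0,1]$, the following are equivalent.

(a) For all large $N$ there are witnessed mastery tests with $T\le N$ and exposure at most $\pi_N$ at $p_+$, such that

$$\limsup_{N\to\infty} P_{p_+}\{\text{fail}\}\le\alpha,\qquad \limsup_{N\to\infty} P_{p_N}\{\text{pass}\}\le\beta.$$

(b) $\pi_N\sqrt N\to\infty$.

Under (b), the exposure bound can be met simultaneously for all $p$ in any given compact subinterval of $(0,1)$. If also $\pi_N\to0$, a pool of $(1+o(1))N/\pi_N$ items suffices.

For tests that report a score $F$, we can identify the order of the cost. Let $\theta$ be real, and write

$$w_j=\frac{p_j'(\theta)}{p_j(\theta)[1-p_j(\theta)]},\qquad I_j=w_j\,p_j'(\theta).$$

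Thus $I_j$ is the Fisher information of item $j$. In the three-parameter logistic model, $w_j$ is at most the discrimination parameter. The *lost information* is the information administered minus Lord's (1980) score information:

$$\Delta(\theta)=\sum_j\pi_j(\theta)I_j-\frac{(dE_\theta F/d\theta)^2}{\operatorname{Var}_\theta F}.$$

The last term is taken to be zero if $F$ is constant.

*Theorem 3.* (i) Consider any pool with $0<w_j\le a$ and $I_j\ge i_0>0$ at $\theta$, and put $\kappa=\{i_0^3/(3a^4)\}^{1/2}$. Every witnessed test that always uses at least $N$ items and has $\pi(\theta)\le\pi$ satisfies

$$\Delta(\theta)\ge\frac{\kappa^2}{16}\min\left\{N,\left\lfloor\frac{\kappa^2}{a^2\pi^2}\right\rfloor\right\}.$$

(ii) In the Rasch model, let $W=\lceil2/\pi\rceil$, $m=\lceil64W^2/v\rceil$, and $N\ge m$. With the pool of Theorem 1, the ladder version of the $N$-item number-correct score has $\pi(\theta)\le\pi$ and $\Delta(\theta)\le2m$ at every $\theta$ where all items have response variance at least $v$.

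In the setting of (ii), with $v$ fixed and $\pi$ small, the least possible loss is therefore of exact order $\pi^{-2}$, however long the test is.

### 2.3 Application: Optimal Adaptive CMT with Exposure Control and Content Balancing

Let the pool consist of a fixed number of classes $J_1,\dots,J_K$ of parallel items. Class $k$ has response function $p_k(\theta)\in[\eta,1-\eta]$ for a fixed $\eta>0$, and $p(\theta)$ denotes the vector of these probabilities. The ability space $\Theta$ is arbitrary and may be multidimensional. It contains nonempty sets $\Theta_+$ of masters and $\Theta_-$ of non-masters.

Let $\alpha,\beta\to0$ with $L=|\log\alpha|\sim|\log\beta|$. The target exposure is $1/W$, where $W$ is a positive integer, bounded or not. Assume that

$$W^2=o(L),\qquad |J_k|\sim c_kWL\quad(c_k>0).\tag{3}$$

Content requirements, such as prescribed category proportions, are represented by a closed convex cone $\mathcal C\subset\mathbb R_+^K$. Let $\mathbf n$ be the vector of numbers of items used from each class. A family of tests is *feasible* if:

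- for large $L$, it fails every master with probability at most $\alpha$ and passes every non-master with probability at most $\beta$;
- at every $\theta$, it has $\pi(\theta)\le(1+o(1))/W$;
- at every $\theta$, the distance from $E_\theta\mathbf n/L$ to $\mathcal C$ tends to zero.

Let $d(r,q)$ be the Kullback–Leibler divergence between Bernoulli distributions, and put $d^+(r,q)=d(r,q)1\{r>q\}$ and $d^-(r,q)=d(r,q)1\{r<q\}$. For $x\in\mathbb R_+^K$ and $r\in[0,1]^K$, define

$$I^+(x,r)=\inf_{\lambda\in\Theta_-}\sum_kx_k\,d^+(r_k,p_k(\lambda)),\qquad I^-(x,r)=\inf_{\lambda\in\Theta_+}\sum_kx_k\,d^-(r_k,p_k(\lambda)).$$

Write $I=\max(I^+,I^-)$, $|x|=\sum_kx_k$, and $\mathcal X=\{x\in\mathcal C:x_k\le c_k\text{ for all }k\}$. We assume that

$$\text{some }x^\circ\in\mathcal X\text{ satisfies } I(x^\circ,r)>1\text{ for all }r\in[0,1]^K.\tag{4}$$

This says that the pool can support a fixed-length design, with about $x_k^\circ L$ items from class $k$, that always yields enough evidence for one of the two verdicts. Finally, let

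$$\ell(\theta)=\min\{|x|:x\in\mathcal X,\ I(x,p(\theta))\ge1\}.$$

*Theorem 4.* In this setting, assume (3) and (4).

(i) There is a feasible family of witnessed tests, with maximum length at most $(\sum_kc_k+o(1))L$, such that $E_\theta T\le(\ell(\theta)+o(1))L$ for every $\theta\in\Theta_+\cup\Theta_-$.

(ii) Every feasible family of witnessed tests has $E_\theta T\ge(\ell(\theta)-o(1))L$ for these $\theta$. The same bound holds for *all* feasible families, witnessed or not, if $\Theta\subset\mathbb R$, the $p_k$ are nondecreasing, $\Theta_+=\Theta\cap[\theta_+,\infty)$, and $\Theta_-=\Theta\cap(-\infty,\theta_-]$.

(iii) If $\mathcal C=\mathbb R_+^K$, then (i) and (ii) also hold at every $\theta\in\Theta$ with $\ell(\theta)<\min_kc_k$. This covers the whole indifference region when $|x^\circ|<\min_kc_k$.

Thus $\ell(\theta)$ gives the first-order cost of exposure control and content balancing, and in one dimension the witness requirement adds nothing to it. In several dimensions the requirement enters through the one-sided divergences $d^\pm$, because a witnessed test cannot count wrong answers as evidence of mastery.

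## 3. Comparison with Randomly Drawn Forms

### 3.1 Dependence on the Draw

Draw two independent forms of $N$ items from $N/\pi$ parallel items, and score both on the same vector $u$. Their overlap is $(\pi+o_P(1))N$, so the standardized scores are asymptotically bivariate normal with correlation $\pi$. At the ability where half the examinees pass, the verdicts disagree with limiting probability $\arccos(\pi)/180^\circ$. For a witnessed test this probability is zero, but (2) imposes a minimum expected length. Table 1 gives both quantities.

**Table 1.** Disagreement of random forms, and the bound (2), for a borderline examinee.

| Exposure $\pi$ | .50 | .25 | .20 | .10 |
|---|---|---|---|---|
| Limiting disagreement of random forms | 33.3% | 42.0% | 43.6% | 46.8% |
| Lower bound on $E_\theta T$ for witnessed tests | 4 | 16 | 25 | 100 |

In particular, no witnessed 50-item test from any pool has exposure below $.141$ at the borderline ability.

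### 3.2 Disclosure of Items

Low exposure is not complete security. By Lemma 1, anyone who can answer all the items answered correctly in one passing record will pass. This holds for every witnessed test.

Partial disclosure is much less damaging to the ladder version. Take one long strand of parallel items with $W\ge2$ fixed. Suppose that each item seen by one examinee is disclosed, with its answer, to a second examinee independently with probability $\varepsilon<1$.

After position $m$, the difference of their totals modulo $W$ is a Markov chain, and they receive the same item exactly when it is zero. Without disclosure its stationary law is uniform, so its mean return time to zero is $W$. Disclosure changes only the transitions out of zero, and it multiplies the probability of each move by at least $1-\varepsilon$. The mean return time is therefore at least $(1-\varepsilon)W$.

Hence the long-run fraction of disclosed items on the second test is at most $\varepsilon/[(1-\varepsilon)W]$. For independently drawn forms it is $\varepsilon/W$ on average.

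## 4. Conclusion

For long tests built from parallel items, exposure control need not make the verdict depend on the draw. The guarantee offered by a single fixed form can be kept at no first-order cost exactly when the exposure rate is of larger order than $N^{-1/2}$. Above the corresponding threshold, it is also compatible with optimal adaptive selection and stopping under the conditions of Theorem 4. The guarantee concerns comparisons between examinees and does not reduce measurement error.

The constants in Theorem 1 are too large to recommend the construction for 50-item tests. Its exposure bound uses parallel items and local independence, although the witness property itself uses no probability model. Theorem 4 minimizes expected length, and its maximum length, while of order $L$, is not claimed to be minimal.

## Appendix: Proofs of Theorems 1–4

### A.1 Proof of Theorem 1

The construction uses coalescing random walks and their backward duals (Arratia, 1979; see Schertzer, Sun, and Swart, 2017). Determining a state through monotone coalescence is an idea of Propp and Wilson (1996). Benjamini, Schramm, and Wilson (2005) used merging paths and a random start to obtain small revealment.

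**The ladder.** Fix a strand and put $Q=4W$. Label the versions at position $t$ by residues modulo $Q$ if $t\le m$, and modulo $W$ if $t>m$. For $s\in\mathbb Z$, let $u(t,s)$ be the response to the version labeled by the residue of $s$. Define

$$G_0(s)=s,\qquad G_t(s)=G_{t-1}(s)+u(t,G_{t-1}(s)),\qquad R_t=G_t(0).$$

If $s\le s'$ and $u\le u'$, then $s+u(t,s)\le s'+u'(t,s')$, as is seen by considering $s=s'$ and $s+1\le s'$ separately. Hence $G_t(s)$ is nondecreasing in both $s$ and $u$. Each step uses a fresh position, so $(R_t)$ has the law of the strand's cumulative totals.

Run the base test on the totals $(R_n)_{n\ge m}$ of the $K$ ladders. Its outcome has the required law and is a nondecreasing function of $u$. Once $R_m$ is known, each further total costs one item. By Lemma 1, it remains to compute $R_m$ without error from at most $9m$ items and to verify (1). An item needed twice is administered only once.

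**Probes.** A *forward pass* computes $G_h(s)$ by reading one item at each position $t\le h$. A *backward pass* from $y$ sets $z_h=y$ and $z_{t-1}=z_t-u(t,z_t)$, again reading one item per position. Since $s+u(t,s)\le z_t$ if and only if $s\le z_{t-1}$, it returns

$$z_0=\max\{s:G_h(s)\le y\}.$$

A *probe* of an integer interval $[l,r]$ with horizon $h$ consists of four passes, which compute

$$y=G_h(l),\quad z=\max\{s:G_h(s)\le y\},\quad y'=G_h(z+1),\quad z'=\max\{s:G_h(s)\le y'\}.$$

Then $G_h=y$ on $[l,z]$ and $G_h=y'$ on $[z+1,z']$. The probe *succeeds* if $z'\ge r$, that is, if $G_h$ takes at most two values on $[l,r]$. A successful probe determines $G_h$ throughout the interval.

**The algorithm.** Form a tree of intervals whose root, at level 0, is $\{0,\dots,Q-1\}$. Split each interval with $w\ge3$ points into at most four subintervals of at most $\lceil w/4\rceil$ points. Level $g$ then has at most $4^g$ intervals, each with at most $\lceil Q/4^g\rceil$ points. Give these intervals the horizon $h_g=\lceil m/2^g\rceil$.

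Draw $\sigma$ uniformly from $\{0,\dots,Q-1\}$ and translate the tree by $-\sigma$. Probe the root, and after each failure probe the child containing 0. An interval with at most two points always succeeds. A success at level $g$ gives $R_{h_g}$, from which we continue forward to $R_m$.

If success occurs at level $g\ge1$, the parent had at least three points, so $4^g<2Q\le2m$. Thus $m/2^g>2^{g-1}\ge g$, and

$$\sum_{i=0}^gh_i\le2m-m/2^g+g\le2m.$$

This bound also holds for $g=0$. The probes therefore use at most $8m$ items, and the continuation uses at most $m$. The first pass reads an item at every position $t\le m$. This proves (i).

The exposure bound uses a standard martingale for three walks.

*Lemma 2.* Suppose positions $1,\dots,h$ each have $Q'$ parallel versions with response variance at least $v$. If $s_1<s_2<s_3\le s_1+Q'$, then

$$P\{G_h(s_1)<G_h(s_2)<G_h(s_3)\}\le\frac{(s_2-s_1)(s_3-s_2)}{vh}.$$

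*Proof.* Let $Y_t=[G_t(s_2)-G_t(s_1)][G_t(s_3)-G_t(s_2)]\ge0$. Once $Y_t$ is zero it stays zero. By periodicity, the two gaps sum to at most $Q'$. So if $Y_{t-1}>0$, the middle walk reads a different item from both outer walks.

Let $\xi_1,\xi_2,\xi_3$ be the three responses at position $t$. They have a common conditional mean, so on $\{Y_{t-1}>0\}$,

$$E(Y_t-Y_{t-1}\mid\text{past})=-\operatorname{Var}(\xi_2\mid\text{past})-\operatorname{Cov}(\xi_1,\xi_3\mid\text{past})\le-v.$$

The inequality holds because $\xi_1$ and $\xi_3$ are either conditionally independent or identical. Summing over $t$ gives $0\le EY_h\le Y_0-vhP\{Y_h>0\}$. ∎

**Exposure at positions $t\le m$.** If a probe of $[l,r]$ fails, then $G_h(s-1)<G_h(s)<G_h(r)$ for some $l<s<r$. At level $g$ we have $r-l\le Q/4^g$, so Lemma 2 bounds the failure probability by

$$\sum_{l<s<r}\frac{r-s}{vh_g}\le\frac{(r-l)^2}{2vh_g}\le\frac{Q^2}{2vm}\,8^{-g}.$$

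Call an interval *live* if the probes of all its proper ancestors would fail. The expected number of live intervals is at most

$$1+\sum_{g\ge0}4\cdot4^g\cdot\frac{Q^2}{2vm}\,8^{-g}=1+\frac{64W^2}{vm}.\tag{A1}$$

Let $B_\sigma(u)$ be the set of items read by probing *every* live interval of the translated tree and continuing forward to position $m$ from both $y$ and $y'$. This set contains every item that the algorithm uses. Each live interval contributes at most four items at any one position.

Put $u^\sigma(t,s)=u(t,s-\sigma)$. For each fixed $\sigma$, this array has the law of $u$. Moreover, $(t,s)\in B_\sigma(u)$ if and only if $(t,s+\sigma)\in B_0(u^\sigma)$. Averaging over $\sigma$ gives

$$P\{(t,s)\text{ is administered}\}\le\frac1Q\,E\,\#\{\text{items of }B_0\text{ at position }t\}.$$

The right side is at most $4/Q=1/W$ times (A1), which is the bound (1).

**Exposure at positions $t>m$.** Item $(t,s)$ is used only if $R_h\equiv s\pmod W$, where $h=t-1\ge m$. We may assume $W\ge2$. Let $\tilde G$ be the $h$-step map of an auxiliary ladder with $W$ versions at every position. Then $\tilde G(0)$ has the law of $R_h$.

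The map $\tilde G$ is nondecreasing and satisfies $\tilde G(s+W)=\tilde G(s)+W$. So the number of residues in its range equals the number of $s\in\{0,\dots,W-1\}$ with $\tilde G(s)<\tilde G(s+1)$. By translation invariance, a given residue lies in the range with probability $P\{\tilde G(0)<\tilde G(1)\}$. Therefore

$$P\{R_h\equiv s\}\le P\{\tilde G(1)-\tilde G(0)=W\}+P\{\tilde G(0)<\tilde G(1)<\tilde G(W)\}\le\frac1W+\frac{W-1}{vm}.$$

The first term is bounded by Markov's inequality, since $E[\tilde G(1)-\tilde G(0)]=1$, and the second by Lemma 2. This completes the proof of (ii). ∎

### A.2 A Bound on What the First Items Reveal

Consider a witnessed test with outcome $F(u)$. Fix $\theta$ with $\pi(\theta)\le\pi$, omit it from the notation, and put $v_j=p_j(1-p_j)$. Let $\mathcal F_n$ be generated by $\omega$ and the first $\min(n,T)$ items and responses. Let $e_j$ be the probability that $j$ is among these items, and define

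$$M=\sum_{j\text{ administered}}e_j(u_j-p_j),$$

where the sum runs over the *whole* test. This is a martingale sum, and $e_j\le\pi_j\le\pi$. Hence

$$EM=0,\qquad EM^2=\sum_je_j^2\pi_jv_j\le\frac{\pi^2}{4}E\min(n,T),\qquad\sum_je_j\pi_j\le\pi n.\tag{A2}$$

*Lemma 3.* $E|E(F\mid\mathcal F_n)-EF|\le2E[(F-EF)M]$.

*Proof.* We use the hybrid argument of O'Donnell et al. (2005), and then restrict to the administered items as in O'Donnell and Servedio (2007) and Schramm and Steif (2010).

Let $j_1,j_2,\dots$ be the items administered, let $\tau=\min(n,T)$, and let $u'$ be an independent copy of $u$. Form $u^{(t)}$ by replacing coordinates $j_1,\dots,j_t$ of $u$ with those of $u'$. Given $\mathcal F_n$, the vector $u^{(\tau)}$ has the unconditional law of $u$. Thus

$$E|E(F\mid\mathcal F_n)-EF|\le E\sum_{t\le\tau}|F(u^{(t-1)})-F(u^{(t)})|.$$

Condition on $\mathcal F_{t-1}$, on the event that $t\le\tau$ and $j_t=j$. Then $u^{(t-1)}$ has the law of $u$, and $u^{(t)}$ is obtained from it by resampling coordinate $j$. Since $F$ is nondecreasing, the expected absolute change is $2\operatorname{Cov}(F,u_j)$. The right side therefore equals $2\sum_je_j\operatorname{Cov}(F,u_j)$.

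Finally, given $\omega$ and the full record, the unadministered responses keep their original law. Hence $\operatorname{Cov}(F,u_j)=E[(F-EF)(u_j-p_j)1\{j\text{ administered}\}]$. ∎

For a mastery test, taking $n=|J|$ and applying Cauchy–Schwarz with (A2) gives $2P(1-P)\le\pi\{P(1-P)ET\}^{1/2}$. This is (2).

### A.3 Proof of Theorem 2

**(b) implies (a).** Let $v$ be the minimum of $p(1-p)$ over the given interval, enlarged to contain $p_+$. Set

$$m=\lceil\sqrt N/\pi_N\rceil,\qquad \delta_N=\frac{576}{v\pi_N^2m},\qquad W=\left\lceil\frac{1+\delta_N}{\pi_N}\right\rceil.$$

By (b), $m=o(N)$ and $\delta_N\to0$. For large $N$ we have $W\le3/\pi_N$ and $m\ge4W$, and the right side of (1) is at most $(1+\delta_N)/W\le\pi_N$.

Apply Theorem 1 to the number-correct test of asymptotic level $\alpha$ with $N-8m$ items. Its error probabilities at $p_+$ and $p_N$ tend to $\alpha$ and $\beta$. The ladder version uses at most $N$ items from a pool of at most $WN$, and $W\sim1/\pi_N$ if $\pi_N\to0$.

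**(a) implies (b).** Suppose that (a) holds and that $\pi_N\sqrt N\le C$ along a subsequence. We work along this subsequence under $p=p_+$, and write $v=p(1-p)$.

List the responses in order of administration and pad them with independent Bernoulli responses to obtain $X_1,\dots,X_N$. These are i.i.d. and independent of $\omega$. Put

$$Z=(Nv)^{-1/2}\sum_{t\le N}(X_t-p),\qquad \psi=1\{Z\ge-z_\alpha\}.$$

*Step 1: $F$ asymptotically agrees with $\psi$.* The likelihood ratio of $p_N$ to $p$ is $\Lambda=\exp(-\mu_NZ-b_N)$, where $\mu_N\to\mu=z_\alpha+z_\beta>0$ and $b_N\to\mu^2/2$. Let $\Lambda_0$ be its value at $Z=-z_\alpha$. By (a) and the central limit theorem,

$$E\{|\psi-F|\,|\Lambda_0-\Lambda|\}=\Lambda_0(E\psi-EF)+(E_{p_N}F-E_{p_N}\psi)\le o(1).$$

The limiting law of $\Lambda_0-\Lambda$ has no atom at zero. Hence $P\{F\ne\psi\}\to0$.

*Step 2: the first items must be informative about $F$.* Fix $\varepsilon\in(0,1)$ and let $n=\lfloor\varepsilon N\rfloor$. We have $E(F\mid\mathcal F_n)=E(F\mid\omega,X_1,\dots,X_n)$, because $F$ is already determined if $T<n$. By Step 1, with $Y$ standard normal,

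$$E|E(F\mid\mathcal F_n)-EF|\ \longrightarrow\ E\left|\Phi\!\left(\frac{z_\alpha+\sqrt\varepsilon\,Y}{\sqrt{1-\varepsilon}}\right)-\Phi(z_\alpha)\right|.\tag{A3}$$

As $\varepsilon\to0$, the right side is asymptotic to $\sqrt\varepsilon\,\Phi'(z_\alpha)E|Y|$.

*Step 3: Lemma 3 prevents this.* For $\gamma>0$, let $f$ equal 0 to the left of $-z_\alpha-\gamma$, equal 1 to the right of $-z_\alpha$, and be linear in between. By Step 1, $\limsup\|F-f(Z)\|_2\le\sqrt\gamma$.

Write $M=\sum_{t\le N}e_{j_t}(X_t-p)$, with $e_{j_t}=0$ for $t>T$. The coefficient $e_{j_t}$ depends only on $\omega,X_1,\dots,X_{t-1}$, and changing $X_t$ changes $f(Z)$ by at most $1/(\gamma\sqrt{Nv})$. Conditioning on $\omega$ and all the $X_s$ with $s\ne t$, and then using (A2), gives

$$E[f(Z)M]\le\frac{v}{\gamma\sqrt{Nv}}\sum_tEe_{j_t}\le\frac{\pi_Nn}{2\gamma\sqrt N}.$$

Cauchy–Schwarz and (A2) now yield

$$\limsup2E[(F-EF)M]\le C\varepsilon/\gamma+C\sqrt{\gamma\varepsilon}.$$

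With $\gamma=\varepsilon^{1/3}$, this bound is $2C\varepsilon^{2/3}$. For small $\varepsilon$ it is less than the limit in (A3), contradicting Lemma 3. ∎

### A.4 Proof of Theorem 3

For (i), let $V=\sum_{j\text{ administered}}w_j(u_j-p_j)$ be the derivative of the log-likelihood. Then $EV^2=\sum_j\pi_jI_j$ and $E(FV)=dE_\theta F/d\theta\ge0$.

Let $\tilde F=c(F-EF)$ be the orthogonal projection of $V$ on $F-EF$. Then $c\ge0$ and $E(V-\tilde F)^2=\Delta$.

Put $n=\min\{N,\lfloor\kappa^2/(a\pi)^2\rfloor\}$. We may assume $n\ge1$. The sum $V_n=E(V\mid\mathcal F_n)$ consists of $n$ martingale increments, each bounded by $a$ and with conditional variance at least $i_0$. So $EV_n^2\ge ni_0$. By convexity, replacing the increments successively by independent symmetric $\pm a$ variables can only increase the fourth moment, so $EV_n^4\le3n^2a^4$. Hölder's inequality gives

$$E|V_n|\ge(EV_n^2)^{3/2}/(EV_n^4)^{1/2}\ge\kappa\sqrt n.$$

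Also $E(VM)=\sum_j\pi_je_jw_jv_j\le a\pi n/4$. Multiplying Lemma 3 by $c$ and using (A2), we obtain

$$\kappa\sqrt n\le\sqrt\Delta+2E(\tilde FM)\le\sqrt\Delta+\frac{a\pi n}{2}+\pi\sqrt{n\Delta}.$$

By the choice of $n$, we have $a\pi n/2\le\kappa\sqrt n/2$ and $\pi\sqrt n\le\kappa/a$. Moreover $\kappa/a\le1$, because $i_0\le a^2/4$. Hence $\sqrt\Delta\ge\kappa\sqrt n/4$, proving (i).

For (ii), the exposure bound follows from (1). In the Rasch model, the score information of the number correct equals the total information of the $N$ base items. The ladder version administers one version of each of them and at most $8m$ further items, each with information at most $1/4$. Hence $\Delta\le2m$. ∎

### A.5 Proof of Theorem 4

The functions $I^\pm$ are concave and homogeneous in $x$. They are uniformly continuous on bounded sets, because $p_k\in[\eta,1-\eta]$. Also $I^+$ is nondecreasing in $r$ and $I^-$ is nonincreasing in $r$.

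**The verdict.** Put $m=\lceil W\sqrt L\rceil$, so that $W^2=o(m)$ and $m=o(L)$. Class $k$ supplies a ladder for a strand of length $N_k=\lfloor|J_k|/W\rfloor-3m\sim c_kL$.

For integer vectors $\mathbf n$ with $m\le n_k\le N_k$, write $r(\mathbf n)=(S_k(n_k)/n_k)_{k\le K}$. Define

$$b=\max\{|\log\alpha|,|\log\beta|\}+2\sum_k\log(N_k+1)\sim L,$$

$$A^\pm=\{I^\pm(\mathbf n,r(\mathbf n))\ge b\text{ for some }\mathbf n\}.$$

For any $\lambda$ and any specified totals $s_k$,

$$P_\lambda\{S_k(n_k)=s_k\text{ for all }k\}\le\exp\Big\{-\sum_kn_k\,d(s_k/n_k,p_k(\lambda))\Big\}.$$

A union bound over the at most $\prod_k(N_k+1)^2$ choices of lengths and totals gives

$$P_\lambda(A^+)\le\beta\quad(\lambda\in\Theta_-),\qquad P_\lambda(A^-)\le\alpha\quad(\lambda\in\Theta_+).\tag{A4}$$

For $x\in\mathcal X$, let $n_k(x)=\min\{N_k,\max(m,\lceil x_kL\rceil)\}$. Then $\mathbf n(x)/L\to x$ uniformly. By (4), compactness, and continuity, the choice $\mathbf n(x^\circ)$ shows that $A^+\cup A^-$ always occurs when $L$ is large.

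For a sequence $\varepsilon\to0$ specified below, put

$$\ell^\pm_\varepsilon(r)=\min\{|x|:x\in\mathcal X,\ I^\pm(x,r)\ge1+\varepsilon\},$$

with value $\infty$ if the set is empty. By (4), for small $\varepsilon$ at least one of the two is finite for every $r$. Let $\hat r=r(m,\dots,m)$ and $H=\{\ell_\varepsilon^+(\hat r)\le\ell_\varepsilon^-(\hat r)\}$. The examinee passes exactly on the event

$$A^+\cap\big(H\cup(A^-)^c\big).\tag{A5}$$

Each of $A^+$, $H$, and $(A^-)^c$ is increasing in the totals, so (A5) is too. Passing implies $A^+$. Failing implies $A^-$, because $A^+\cup A^-$ always occurs. The error constraints therefore follow from (A4).

**Proof of (i).** The following base test evaluates (A5). Choose the sign $+$ if $H$ occurs and $-$ otherwise. Let $\hat x$ attain the corresponding minimum $\ell^\pm_\varepsilon(\hat r)$, and extend the strands to $\mathbf n(\hat x)$.

If $I^\pm(\mathbf n(\hat x),r(\mathbf n(\hat x)))\ge b$ for the chosen sign, stop. The verdict is then determined, since $H\cap A^+$ implies passing and $H^c\cap A^-$ implies failing. Otherwise complete all strands and evaluate (A5) directly.

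The required test is the ladder version of this base test. By Theorem 1, it is witnessed, has exposure at most $(1+o(1))/W$, and uses $o(L)$ additional items.

Let $\Omega$ be the event that $|S_k(n)/n-p_k(\theta)|\le m^{-1/3}$ for all $k$ and all $m\le n\le N_k$. Since $m\ge\sqrt L$, Hoeffding's inequality gives $P_\theta(\Omega)\to1$. By uniform continuity there is a sequence $\delta_L\to0$, not depending on $\theta$, with the following property. On $\Omega$, for either sign and all $x\in\mathcal X$, the three numbers

$$I^\pm(x,\hat r),\qquad I^\pm(x,p(\theta)),\qquad I^\pm(\mathbf n(x)/L,\,r(\mathbf n(x)))$$

differ by at most $\delta_L$. Take $\varepsilon=\delta_L+|b/L-1|$. Then on $\Omega$ the base test stops at $\mathbf n(\hat x)$, and $|\hat x|\le\min_\pm\ell^\pm_{2\varepsilon}(p(\theta))$.

The length is always $O(L)$, so the content constraint follows from $\hat x\in\mathcal X$ and the convexity of $\mathcal X$. For the same reason,

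$$E_\theta T/L\le\min_\pm\ell^\pm_{2\varepsilon}(p(\theta))+o(1).\tag{A6}$$

If $\theta\in\Theta_+$, then $I^-(\cdot,p(\theta))=0$, and so $I^+(x^\circ,p(\theta))>1$. Mixing a minimizer for $\ell(\theta)$ with a vanishing proportion of $x^\circ$, and using concavity, shows that $\ell^+_{2\varepsilon}(p(\theta))\to\ell(\theta)$. The case $\theta\in\Theta_-$ is symmetric. This proves (i).

**Proof of (ii).** For $\theta\in\Theta$ and $\lambda\in\Theta_-$, let $q^\lambda_k=\min\{p_k(\theta),p_k(\lambda)\}$. A witnessed test satisfies

$$P_{q^\lambda}\{\text{pass}\}\le P_\lambda\{\text{pass}\}\le\beta$$

by Lemma 1. In the stated one-dimensional case, $q^\lambda=p(\min(\theta,\lambda))$ is itself the response vector of a non-master. So in that case $P_{q^\lambda}\{\text{pass}\}\le\beta$ for every feasible test.

Now let $\theta\in\Theta_+$. The chain rule and the data processing inequality, applied to the laws of the record under $p(\theta)$ and $q^\lambda$, give

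$$\sum_kE_\theta n_k\;d^+(p_k(\theta),p_k(\lambda))\ge(1-\alpha)|\log\beta|-\log2.$$

Hence $I^+(E_\theta\mathbf n/L,p(\theta))\ge1-o(1)$. Also $E_\theta n_k\le\pi(\theta)|J_k|\le(c_k+o(1))L$. Every limit point $x$ of $E_\theta\mathbf n/L$ therefore lies in $\mathcal X$ and satisfies $|x|\ge\ell(\theta)$. For $\theta\in\Theta_-$, take $\lambda\in\Theta_+$, use maxima in place of minima, and interchange the verdicts.

**Proof of (iii).** Write $\ell=\ell(\theta)<\min_kc_k$. For small $\varepsilon$, a minimizer multiplied by $1+2\varepsilon$ remains in $\mathcal X$. So (A6) gives the upper bound.

For the lower bound we follow Chernoff (1959). Homogeneity and $\ell<\min_kc_k$ imply that $I^\pm(x,p(\theta))\le1/\ell$ whenever $|x|=1$. Fix $\delta\in(0,1)$. By the minimax theorem there is a finitely supported distribution $\nu$ on $\Theta_-$ with

$$\max_k\sum_\lambda\nu(\lambda)\,d^+(p_k(\theta),p_k(\lambda))\le1/\ell+\delta.$$

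Let $Z_t^\lambda$ be the log-likelihood ratio of $p(\theta)$ to $q^\lambda$ after $t$ items, and put $n=\lfloor(1-\delta)L/(1/\ell+2\delta)\rfloor$. The process $\sum_\lambda\nu(\lambda)Z_t^\lambda$ has bounded increments and conditional drift at most $1/\ell+\delta$. By Chebyshev's inequality, its value at $\min(n,T)$ is at most $(1-\delta)L$ with probability tending to one.

On that event, $T\le n$ implies $Z_T^\lambda\le(1-\delta)L$ for some $\lambda$ in the support of $\nu$. Changing measure to $q^\lambda$ gives

$$P_\theta\{T\le n,\ \text{pass}\}\le|\operatorname{supp}\nu|\,e^{(1-\delta)L}\beta+o(1)\to0.$$

The symmetric argument applies to failing, so $P_\theta\{T\le n\}\to0$. Letting $\delta\to0$ completes the proof. ∎
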